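# Personalized Federated Learning Without an Error Floor: The Optimal Contraction Rate in Two-Level Hierarchical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical model gives personalized federated learning (FL) a precise goal: the posterior means that the server and clients would obtain by pooling their data. For Gaussian clients, Chen et al. (2022) proved that their method Self-FL reaches these targets within $Cq^t+O_p(M^{-1/2})$ after $t$ rounds with $M$ clients, provided that a contraction factor $q$ stays away from one. We find the exact limit of Self-FL and show that this error floor is attained. We then give a protocol that has no floor, needs no condition on $q$, and allows nonsmooth strongly convex losses in place of Gaussian ones. A lower bound shows that its contraction factor is optimal among first-order protocols, including the leading constant. When each client has $N$ times the prior precision, the optimal factor lies between $1/(4(MN+1))$ and $1/(4(MN-2))$, whereas $q=(M-1)/(M+N)$. Like the original guarantee, these results concern scalar parameters. For vector parameters, we obtain error $O(1/M)$ per coordinate in every dimension.

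## 1 Introduction

Federated learning lets many clients train models while keeping their data local. Personalization is needed when the clients' distributions are related but different. Each client must then decide how much to borrow from the others.

Chen et al. (2022) approached this problem through a two-level Bayesian model, in which each client's parameter is drawn around a shared parameter. Their main result, Proposition 3.1, bounds the distance between the Self-FL iterates and the corresponding posterior means. It requires Gaussian likelihoods and local sample sizes that grow at least in proportion to the number of clients. It also leaves an error term that further communication does not reduce. This raises two questions.

*(Q1) Can FL reach the posterior means themselves when local samples are small and local likelihoods are far from Gaussian?*

*(Q2) By what factor, at best, can one more round reduce the error?*

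With Gaussian clients, a single weighted average gives the posterior means. For general losses there is no finite sufficient statistic, and both questions require a different approach.

### 1.1 Contributions

First, we compute the limit of Self-FL and weaken its worst-client contraction condition to an averaged one (Proposition 2.1). The formula shows that the $M^{-1/2}$ floor cannot be removed by a better analysis. Without a contraction condition, the floor can be of constant order.

Second, and mainly, we answer Q1 and Q2 for strongly convex losses. Our protocol uploads two numbers per client per round and converges geometrically to the exact posterior means (Theorem 3.1). We prove a matching lower bound for all adaptive, randomized first-order protocols (Theorem 3.2). The bounds allow unequal client precisions, and their contraction factors have ratio $1+O(1/M)$ when client variances are bounded.

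Third, we give two lighter protocols. One communicates only sums and covers convex losses without strong convexity. The other has a dimension-free guarantee for vector parameters.

### 1.2 Related work

**Hierarchical personalized FL.** The Gaussian posterior formulas are classical (Lindley and Smith, 1972), and Ozkara et al. (2022) give a one-round estimator for equal variances. We therefore claim no novelty for exact computation in the Gaussian case. For general likelihoods, FedPop (Kotelevskii et al., 2022) targets a marginal posterior mode, and FedHB (Kim and Hospedales, 2023) targets a variational approximation. The communication bounds of Hanzely et al. (2020) and Yu et al. (2025) concern minimizers of penalized objectives.

**Approximate posterior means.** Split Gibbs sampling (Vono et al., 2022) applies to this hierarchy, but averaging its samples leaves Monte Carlo error. Fixed points of expectation propagation have mean error $O(M^{-2})$ for smooth, strongly log-concave scalar factors (Dehaene and Barthelmé, 2015). Polynomial summaries of local likelihoods appear in Huggins et al. (2017) and Montagnani et al. (2026).

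The closest higher-order guarantee is for adaptive Gauss–Hermite quadrature (Bilodeau et al., 2021). For a fixed number $t$ of nodes and $M$ observations, it gives relative error $O_p(M^{-\lfloor(t+2)/3\rfloor})$ in general regular models. Given a comparable starting point, we obtain $O(M^{1/2-t})$ from two numbers per node. Our bound is also explicit in $t$ and has a matching lower bound on the rate. To our knowledge, the optimal rate for hierarchical posterior means was not previously known.

**Quadrature.** Removing a Gaussian factor before using Hermite nodes follows the idea of Karvonen et al. (2021), who study linear integration in Gaussian-kernel spaces. Here we must control a normalized product of $M$ unknown factors. Our lower bound uses two classical devices, squared node polynomials and Bakhvalov's average-case argument (see Traub et al., 1988), and realizes them through strongly convex client losses.

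## 2 Bayesian Targets of Personalized FL

There are $M\ge2$ clients. As in the original proposition, the inter-client variance $\sigma_0^2>0$ and the intra-client parameters $\sigma_m^2$ are known. We choose units so that $\sigma_0=1$, and write

$$
w_m=\frac1{1+\sigma_m^2},\qquad v_m=1-w_m,\qquad W=\sum_m w_m,\qquad W_{-m}=W-w_m,
$$

$$
v=\max_m v_m,\qquad \rho=\frac vW .
$$

If $\max_m\sigma_m^2=O(1)$, then $\rho=O(1/M)$.

### 2.1 Self-FL in the two-level Gaussian model

Let $\theta_m\sim\mathcal N(\theta_0,1)$ and $z_m\mid\theta_m\sim\mathcal N(\theta_m,\sigma_m^2)$, independently across clients. The global and personal targets of Chen et al. are

$$
\theta^{G}=\frac{\sum_m w_mz_m}{W},\qquad
\theta_m^{FL}=\frac{\sigma_m^{-2}z_m+\sum_{k\ne m}w_kz_k}{\sigma_m^{-2}+W_{-m}} .
$$

Put $q_m=W_{-m}/(\sigma_m^{-2}+W_{-m})$ and $q=\max_mq_m$. Starting from $\theta_m^0=\theta^0$, Self-FL performs

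$$
\theta_m^t=(1-q_m)z_m+q_m\frac{\sum_{k\ne m}w_k\theta_k^{t-1}}{W_{-m}},\qquad
\theta^t=\frac{\sum_m w_m\theta_m^t}{W}. \tag{1}
$$

For any protocol with outputs $\theta^t,\theta^t_m$ after $t$ rounds, define

$$
\mathcal E_t=\max\Big\{|\theta^t-\theta^G|,\ \max_m|\theta_m^t-\theta_m^{FL}|\Big\}.
$$

Chen et al. prove $\mathcal E_t\le Cq^t+O_p(M^{-1/2})$ when $\max_m\sigma_m^2=O(1)$, $q$ is bounded away from one, and $\max_m|\theta^0-\theta_m^{FL}|\le C$. These assumptions force $\sigma_m^2\le q/((1-q)W_{-m})=O(1/M)$ for every client.

**Proposition 2.1.** *Let $\beta_m=1/(1+\sigma_m^2W)$. For all positive finite variances, the iterates (1) converge to*

$$
\theta^\infty=\frac{\sum_m w_m\beta_mz_m}{\sum_m w_m\beta_m},\qquad
\theta_m^\infty=\beta_mz_m+(1-\beta_m)\theta^\infty,
$$

*and*

$$
\theta^\infty-\theta^G\sim\mathcal N\Big(0,\ \frac{\sum_m w_m\beta_m^2}{(\sum_m w_m\beta_m)^2}-\frac1W\Big). \tag{2}
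$$

*Moreover, let $\bar q=\max_m W_{-m}^{-1}\sum_{k\ne m}w_kq_k\le q$. Under the assumptions above, with only $\bar q$ required to stay away from one, $\mathcal E_t\le Cq\bar q^{\,t-1}+O_p(M^{-1/2})$ for all $t\ge1$.*

### 2.2 General convex models

Now let client $m$ have an arbitrary negative log-likelihood $L_m:\mathbb R\to\mathbb R$. We call the losses **admissible** if

$$
\theta\mapsto L_m(\theta)-\frac{\theta^2}{2\sigma_m^2}\quad\text{is convex for every }m.
$$

No smoothness is assumed. Some clients may have $\sigma_m=\infty$, but we assume $W>0$ except in Proposition 3.5. All results below hold for fixed data.

Given a value $x$ of the shared parameter, the client's evidence, local posterior and personalized model are

$$
Z_m(x)=\int \frac{e^{-L_m(\theta)-(\theta-x)^2/2}}{\sqrt{2\pi}}\,d\theta,\qquad
p_{m,x}(\theta)\propto e^{-L_m(\theta)-(\theta-x)^2/2},\qquad
\mu_m(x)=\mathbb E_{p_{m,x}}\theta .
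$$

With a flat prior on the shared parameter, let $\pi\propto\prod_kZ_k$ and $\pi_m\propto e^{-L_m}\prod_{k\ne m}Z_k$. The targets are

$$
\theta^G=\mathbb E_\pi x,\qquad \theta_m^{FL}=\mathbb E_{\pi_m}x,\qquad \theta_m^{B}=\mathbb E_\pi\mu_m(x). \tag{3}
$$

For $L_m(\theta)=(\theta-z_m)^2/(2\sigma_m^2)$, the first two are the targets of Section 2.1. The definition of $\theta_m^{FL}$ follows Chen et al. in letting client $m$ postulate $\theta_m=\theta_0$. Without that postulate, the posterior mean of $\theta_m$ is $\theta_m^B$. We treat both.

In each round of a **first-order protocol**, the server sends each client a point $x$, and the client reports $(Z_m(x),\mu_m(x))$. Since $(\log Z_m)'(x)=\mu_m(x)-x$, this amounts to a value and a derivative. The points may be client-specific, adaptive and random. Computation and messages from the server are unrestricted.

## 3 A Rate-Optimal Solution for Personalized FL

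### 3.1 From posterior quantities to an interpolation rule

Fix an anchor $a$. Completing the square gives

$$
Z_m(a+y)=Z_m(a)\,e^{(\mu_m(a)-a)y-y^2/2}\,h_m(y),\qquad
h_m(y)=\mathbb E_{p_{m,a}}e^{y(\theta-\mu_m(a))}. \tag{4}
$$

The function $h_m$ is entire even if $L_m$ is nonsmooth. Reports at $a$ and $a+y$ determine $h_m(y)$ and $h_m'(y)$, so the server can interpolate it. The server then subtracts a certified error bound. This keeps each reconstructed factor below the true one and prevents their product from developing spurious tails.

Let $\mathrm{He}_t$ be the monic Hermite polynomial of degree $t$ for $\mathcal N(0,1)$.

**Algorithm 1 (Interpolated personalization).**

*Input:* an anchor $a$ and an integer $t\ge2$, with $\rho\le1/5$. Set

$$
\lambda=\frac{t(W-v)}{t+1},\qquad R=2\sqrt{\frac tv},\qquad \eta=\frac\rho{1-\rho},\qquad K=\Big(\frac{e}{(1-\eta)R^2}\Big)^t .
$$

Let $y_1>\dots>y_t$ be the zeros of $\omega(y)=\lambda^{-t/2}\mathrm{He}_t(\sqrt\lambda\,y)$.

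1. In $t+1$ rounds, *each client* reports at $a,a+y_1,\dots,a+y_t$.
2. *The server* finds the polynomial $P_m$ of degree less than $2t$ that matches $e^{-vy^2/4}h_m(y)$ and its derivative at every $y_j$. It sets
$$
\hat h_m(y)=\begin{cases}\max\{1,\ e^{vy^2/4}(P_m(y)-4K\omega(y)^2)\},&|y|\le 3R/4,\\ 1,&|y|>3R/4.\end{cases}
$$
If $h_m(y_1)=e^{v_my_1^2/2}$, it uses $\hat h_m(y)=e^{v_my^2/2}$ instead.
3. Replacing $h_m$ by $\hat h_m$ in (4) defines $\hat Z_m$. *The server* broadcasts the reports. The outputs $\hat\theta^G,\hat\theta_m^{FL},\hat\theta_m^B$ are given by (3), with $\hat Z_k$ in place of $Z_k$ in $\pi$ and $\pi_m$.

The rates in our two main theorems are

$$
q_+=\frac{\rho}{4(1-2\rho)},\qquad q_-=\frac{\rho}{4(1+\rho)} .
$$

**Theorem 3.1 (Convergence without a floor).** *Assume that the losses are admissible and $\rho\le1/5$. For $b\ge0$ and $t\ge2$, let*

$$
\varepsilon_t(b)=600\,M\,t^{3/2}\,e^{vb^2/2}\Big(1+b\sqrt{eW/t}\Big)^{2t}q_+^{\,t}.
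$$

*Whenever $\varepsilon_t(b)\le1$, Algorithm 1 satisfies the following.*

1. *If $|a-\theta^G|\le b$, then $|\hat\theta^G-\theta^G|$ and $\max_m|\hat\theta_m^B-\theta_m^B|$ are at most $\varepsilon_t(b)/\sqrt W$.*
2. *If $|a-\theta_m^{FL}|\le b$, then $|\hat\theta_m^{FL}-\theta_m^{FL}|\le\varepsilon_t(b)/\sqrt W$.*

*In the Gaussian model, all outputs are exact for every $a$ and every $t\ge2$.*

**Theorem 3.2 (Lower bound).** *Fix any $\sigma_1,\dots,\sigma_M$ with $\rho\le1/5$, any $t\ge1$, and any randomized $t$-round first-order protocol. There are admissible losses, with $|\theta^G|$ and all $|\theta_m^{FL}|$ at most $W^{-1/2}$, for which*

$$
|\theta^t-\theta^G|\ \ge\ \frac{q_-^{\,t+1}}{10^4\,(t+2)^5}
$$

*with probability at least $1/2$.*

**Corollary 3.3 (Optimal rate and round complexity).** *Let $\rho\le1/5$ and $C\ge W^{-1/2}$. Consider admissible losses for which $\theta^G$ and all $\theta_m^{FL}$ lie within $C$ of a known point $\theta^0$.*

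1. *Let $\mathcal R_t$ be the minimax value of $\mathcal E_t$ over deterministic first-order protocols. Then*
$$
\frac{\rho}{4(1+\rho)}\le\liminf_{t\to\infty}\mathcal R_t^{1/t}\le\limsup_{t\to\infty}\mathcal R_t^{1/t}\le\frac{\rho}{4(1-2\rho)} .
$$
2. *Suppose that $C$ and $\max_m\sigma_m^2$ stay bounded as $M\to\infty$. Uniformly in $\epsilon\in(0,1)$,*
$$
(1+o(1))\frac{\log(1/\epsilon)}{\log(1/\rho)}+O(\log\log M)
$$
*rounds suffice to find $\theta^G$ and all $\theta_m^B$ within $\epsilon$. Every first-order protocol needs at least $(1-o(1))\log(1/\epsilon)/\log(1/\rho)-1$ rounds.*

**Remark 3.4 (Interpretation of the rates).** Three regimes illustrate the results.

- *Equal clients.* If $\sigma_m^2=1/N$ for all $m$, then $\rho=1/(MN)$. The optimal factor is asymptotic to $1/(4MN)$ and improves as clients join. The factor $q=(M-1)/(M+N)$ deteriorates instead.
- *Large local samples.* The variance conditions of Chen et al. give $v=O(1/M)$. With a bounded initial gap and $a=\theta^0$, Theorem 3.1 gives $\mathcal E_{t+1}=O(M^{1/2-t})$ for each fixed $t\ge2$. Three rounds already give $O(M^{-3/2})$ for all admissible losses.
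- *Small local samples.* If all $\sigma_m^2$ are of constant order, then $q\to1$ and the original proposition does not apply. Theorem 3.1 still gives a contraction factor of order $1/M$.

### 3.2 Lighter protocols for practical models

The final broadcast in Algorithm 1 contains $O(Mt)$ numbers. For fixed $t$, sums over clients are enough.

Choose distinct $y_1,\dots,y_t\in[-M^{-1/2},M^{-1/2}]$ and put $\omega(y)=\prod_j(y-y_j)$. In $t$ rounds, aggregate the values and derivatives of $\Phi(y)=\sum_k\log Z_k(a+y)$ at these points, and broadcast the $2t$ sums. Let $P$ be their Hermite interpolant. Replace $e^{\Phi(y)}$ by

$$
\exp\{P(y)-2M(16v)^t\omega(y)^2\}\;\mathbf 1\{16vy^2\le1\}. \tag{5}
$$

To approximate $\pi_m$, client $m$ first subtracts its own terms from the sums.

**Proposition 3.5.** *Let $M\ge16$ and $t\ge2$, and let the losses be admissible, possibly with $W=0$. Suppose that $\nu\in\{\pi,\pi_1,\dots,\pi_M\}$ is proper, and put $\Delta^2=M^{-1}+\mathbb E_\nu(x-a)^2$. There is a constant $c_t$, depending only on $t$, such that if $\varepsilon:=c_tM(v\Delta^2)^t\le1$, rule (5) estimates each target in (3) defined by $\nu$ within $\varepsilon\sqrt{\operatorname{Var}_\nu x}$.*

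Thus any convex losses, including logistic and Poisson losses, give error $O(M^{1/2-t})$ whenever $\Delta^2=O(1/M)$.

For parameters in $\mathbb R^d$, use the prior $\mathcal N(\theta_0,I_d)$ and Euclidean norms in Section 2.2. Plain averaging, which is the EM iteration for the shared parameter, has the following guarantee.

**Proposition 3.6.** *For admissible losses on $\mathbb R^d$, let $x^t=M^{-1}\sum_m\mu_m(x^{t-1})$. Then*

$$
\|x^t-\theta^G\|\le\Big(1-\frac WM\Big)^t\|x^0-\theta^G\|+\frac{\sqrt d\sum_mv_m^{3/2}}{W^2},
$$

$$
\|\mu_m(x^t)-\theta_m^B\|\le v_m\|x^t-\theta^G\|+\frac{\sqrt d\,v_m^{3/2}}W .
$$

For bounded $\sigma_m^2$, the limiting root-mean-square error per coordinate is $O(1/M)$. No relation between $d$ and $M$ is required.

## 4 Analytical Case Studies

**Case 1: The floor is attained.** In the Gaussian model, give half the clients variance $1/M$ and the rest variance $2/M$. Then $q\to2/3$, and $\beta_m$ tends to $1/2$ and $1/3$, respectively. By (2), $\sqrt M(\theta^\infty-\theta^G)$ converges in distribution to $\mathcal N(0,1/25)$.

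**Case 2: One data-rich client.** Take $\sigma_1^2=1/M$ and $\sigma_m^2=1$ otherwise. Then $\sum_mw_m\beta_m\to5/3$ and $\sum_mw_m\beta_m^2\to4/9$. Hence $\theta^\infty-\theta^G$ converges in distribution to $\mathcal N(0,4/25)$, and Self-FL keeps an error of constant order. Algorithm 1 is exact in both cases.

**Case 3: Skewed likelihoods.** Let every client have $L_m(\theta)=\theta^2/2+(\theta-1)_+$. Replacing each loss by its quadratic expansion at the local minimizer, as Chen et al. suggest for large samples, gives the global estimate zero. But $\mu_1(0)<0$, so the fixed point of $\mu_1$ is nonzero. By Proposition 3.6, $\theta^G$ tends to that fixed point as $M\to\infty$. The Gaussian approximation therefore has a nonvanishing error, while Theorem 3.1 applies with $\rho=1/M$.

## 5 Concluding Remarks

First-order protocols can reach the posterior means of a two-level model with strongly convex losses at a contraction factor of $(1+O(\rho))\rho/4$, and no faster. This removes the error floor, the contraction assumption and the Gaussian likelihood assumption from the guarantee of Chen et al. Proposition 2.1 shows that removing the floor requires changing their algorithm.

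Several problems remain open. We assume known $\sigma_0^2$, full participation, exact local integrals and real-valued messages. The lower bound does not cover messages other than first-order reports. The sharp rate is proved only for scalar parameters, and Proposition 3.6 retains a smaller floor in higher dimensions.

The **Appendix** contains all proofs.

---

# Appendix

Section A collects standard facts. Sections B–D prove Proposition 2.1 and the two theorems. Sections E and F prove the remaining results.

## A Summary of Standard Facts

A density $e^{-V}$ is $\alpha$-strongly log-concave if $V-\alpha\|\cdot\|^2/2$ is convex.

**(F1)** Let $X$ have such a density with $\alpha>0$, and let $U$ be standard Gaussian. Then $X$ has the law of $T(U)$ for an $\alpha^{-1/2}$-Lipschitz map $T$ (Caffarelli, 2000). In particular, $\operatorname{Var}f(X)\le\alpha^{-1}\mathbb E\|\nabla f(X)\|^2$. Also, $\mathbb Eg(X-\mathbb EX)\le\mathbb Eg(U/\sqrt\alpha)$ for convex $g$ (Hargé, 2004).

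**(F2)** The polynomials $\mathrm{He}_k/\sqrt{k!}$ are orthonormal under $\mathcal N(0,1)$. We have $\mathrm{He}_k'=k\mathrm{He}_{k-1}$ and $u\mathrm{He}_k=\mathrm{He}_{k+1}+k\mathrm{He}_{k-1}$. The zeros of $\mathrm{He}_k$ are real, simple, symmetric, and at most $2\sqrt{k-1}$ in absolute value. Finally, $|\mathrm{He}_k(u)|\le\sqrt{k!}\,e^{u^2/4}$ for real $u$ (Indritz, 1961).

**(F3)** Let $f$ be analytic near the disc $|\zeta|\le R$, and let $\omega$ be a degree-$t$ polynomial with distinct zeros in its interior. If $P$ has degree less than $2t$ and matches $f,f'$ at these zeros, Hermite's formula gives

$$
f(y)-P(y)=\frac{\omega(y)^2}{2\pi i}\oint_{|\zeta|=R}\frac{f(\zeta)\,d\zeta}{\omega(\zeta)^2(\zeta-y)},\qquad |y|<R .
$$

**(F4)** A real log-concave variable $Y$ satisfies $\mathbb E|Y|^k\le C_k(\mathbb EY^2)^{k/2}$, where $C_k$ depends only on $k$ (Borell, 1974).

For admissible losses, $p_{m,x}$ is $1/v_m$-strongly log-concave. By (F1), $0\le\mu_m'=\operatorname{Var}_{p_{m,x}}\theta\le v_m$, so $(\log Z_m)''\le-w_m$. Since $\sigma_m^{-2}\ge w_m$, the measures $\pi$ and $\pi_m$ are $W$-strongly log-concave. Every target in (3) is thus the mean of a 1-Lipschitz function under such a measure.

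Jensen's inequality and (F1) also give

$$
h_m(y)\ge1\quad(y\in\mathbb R),\qquad |h_m(\zeta)|\le e^{v_m(\operatorname{Re}\zeta)^2/2}\quad(\zeta\in\mathbb C). \tag{6}
$$

Finally, if $\hat\nu\propto(1-\delta)\nu$ with $0\le\delta\le1$ and $\mathbb E_\nu\delta<1$, then

$$
\mathbb E_{\hat\nu}\varphi-\mathbb E_\nu\varphi=-\frac{\mathbb E_\nu[(\varphi-\mathbb E_\nu\varphi)\delta]}{1-\mathbb E_\nu\delta}. \tag{7}
$$

## B Proof of Proposition 2.1

The fixed-point equations of (1) are

$$
(\sigma_m^{-2}+W)\theta_m=\sigma_m^{-2}z_m+W\theta,\qquad W\theta=\sum_mw_m\theta_m .
$$

The stated limits solve them. Put $e_m^t=\theta_m^t-\theta_m^\infty$ and $d_m^t=W_{-m}^{-1}\sum_{k\ne m}w_ke_k^t$. Then $e_m^t=q_md_m^{t-1}$, so $\|d^t\|_\infty\le\bar q\|d^{t-1}\|_\infty$. Hence

$$
\|e^t\|_\infty\le q\bar q^{\,t-1}\|e^0\|_\infty, \tag{8}
$$

which proves convergence because $\bar q<1$.

The $z_m$ are independent $\mathcal N(\theta_0,1/w_m)$. If $\sum_mc_m=1$, then $\sum_m(c_m-w_m/W)z_m$ is centered Gaussian with variance $\sum_mc_m^2/w_m-1/W$. This gives (2).

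For the last claim, $w_m\le\min\{\sigma_m^{-2},W\}$ implies $\beta_m\ge(1-q_m)/2$. Applying the definition of $\bar q$ to a client of smallest weight gives $\sum_kw_k(1-q_k)\ge(1-\bar q)W/2$. Since $\beta_m\le1$, the variance in (2) is at most $4/((1-\bar q)W)=O(1/M)$. Subtracting the equations for $\theta_m^\infty$ and $\theta_m^{FL}$ yields

$$
(\sigma_m^{-2}+W_{-m})(\theta_m^\infty-\theta_m^{FL})=W(\theta^\infty-\theta^G)+w_m(z_m-\theta_m^\infty).
$$

The coefficient on the left is at least $W$. Also, $|z_m-\theta_m^\infty|\le\max_{j,k}|z_j-z_k|=O_p(\sqrt{\log M})$. Thus $\max_m|\theta_m^\infty-\theta_m^{FL}|=O_p(M^{-1/2})$. Combine this with (8) and $|\theta^t-\theta^\infty|\le\|e^t\|_\infty$. ∎

## C Proof of Theorem 3.1

**Step 1: Interpolation error.** Let $f_m(\zeta)=e^{-v\zeta^2/4}h_m(\zeta)$. By (6), $|f_m(\zeta)|\le e^{v|\zeta|^2/4}$, which equals $e^t$ on $|\zeta|=R$. By (F2), $y_j^2\le4(t-1)/\lambda\le\eta R^2$, and $\eta\le1/4$. Symmetry of the zeros gives

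$$
|\omega(\zeta)|^2=\prod_j|\zeta^2-y_j^2|\ge(|\zeta|^2-\eta R^2)^t\qquad\text{if }|\zeta|^2\ge\eta R^2. \tag{9}
$$

Therefore (F3) implies $|f_m(y)-P_m(y)|\le4K\omega(y)^2$ for $|y|\le3R/4$. Together with $h_m\ge1$, this shows that on this interval

$$
1\le\hat h_m\le h_m,\qquad 1-\hat h_m/h_m\le8K\omega(y)^2e^{vy^2/4}. \tag{10}
$$

For $|y|>3R/4$, (9) gives

$$
K\omega(y)^2\ge\Big(e\,\frac{9/16-\eta}{1-\eta}\Big)^t\ge(5e/12)^t>1 .
$$

So (10) holds on all of $\mathbb R$.

It remains to check the exceptional rule in the algorithm. The function $v_my^2/2-\log h_m(y)$ is convex and real analytic, and it vanishes with its derivative at zero. If it also vanishes at $y_1>0$, it vanishes on $[0,y_1]$ and hence everywhere. The rule then gives $\hat h_m=h_m$. This happens for every client in the Gaussian model, which proves exactness.

**Step 2: Relative error of the posterior.** Let $\nu$ be $\pi$ or $\pi_m$, with mean $a+b'$, where $|b'|\le b$. By (10), its approximation is proportional to $(1-\delta)\nu$, where $0\le\delta\le1$ and

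$$
\delta\le8MK\omega(y)^2e^{vy^2/4}.
$$

We have $t!/(t-j)!\ge(t!)^{j/t}\ge(t/e)^j$. The identity $\mathrm{He}_t(x+\alpha)=\sum_j\binom tj\alpha^j\mathrm{He}_{t-j}(x)$ and (F2) therefore give

$$
|\mathrm{He}_t(x+\alpha)|\le\sqrt{t!}\,e^{x^2/4}\big(1+|\alpha|\sqrt{e/t}\big)^t .
$$

Write $y=b'+u$, so that $u$ is centered under $\nu$. Apply the last bound with $x=\sqrt\lambda u$ and $\alpha=\sqrt\lambda b'$, and use $y^2\le2b^2+2u^2$. This yields

$$
\delta\le8MK\lambda^{-t}t!\;e^{vb^2/2}\big(1+b\sqrt{eW/t}\big)^{2t}e^{(\lambda+v)u^2/2}.
$$

Since $t!\le e\sqrt t(t/e)^t$, $(1+1/t)^t\le e$, and $(1-\eta)(1-\rho)=1-2\rho$, we have $K\lambda^{-t}t!\le e^2\sqrt t\,q_+^t$. Also, $\lambda+v=(1-\gamma)W$ with $\gamma=(1-\rho)/(t+1)\ge2/(5t)$. Writing $\varepsilon=\varepsilon_t(b)$ and using $8e^2<60$, we obtain

$$
\delta\le\frac{\varepsilon}{10t}\,e^{(1-\gamma)Wu^2/2}.
$$

**Step 3: Error of the mean.** The exponential above is convex in $u$, and so is its product with $|u|$. By (F1),

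$$
\mathbb E_\nu\delta\le\frac{\varepsilon}{10t\sqrt\gamma}\le\frac\varepsilon4,\qquad
\mathbb E_\nu[|u|\delta]\le\frac{\varepsilon\sqrt{2/\pi}}{10t\gamma\sqrt W}\le\frac{\varepsilon}{4\sqrt W}.
$$

A 1-Lipschitz $\varphi$ satisfies $|\varphi-\mathbb E_\nu\varphi|\le|u|+\mathbb E_\nu|u|\le|u|+W^{-1/2}$. For $\varepsilon\le1$, (7) now gives

$$
|\mathbb E_{\hat\nu}\varphi-\mathbb E_\nu\varphi|\le\frac{\varepsilon/(2\sqrt W)}{3/4}\le\frac{\varepsilon}{\sqrt W}.
$$

Taking $\varphi(x)=x$ or $\varphi=\mu_m$ completes the proof. ∎

## D Proof of Theorem 3.2

For a real polynomial $Q(\xi)=\sum_kc_k\xi^k/\sqrt{k!}$, define $\|Q\|=\sum_k|c_k|$. Note that $\|\xi Q\|\ge\|Q\|$.

**Step 1: A polynomial inequality.** If $r$ has degree at most $n$ and $\tau>0$, then

$$
\|r^2\|\le(n+1)^2(2+2/\tau)^n\,\mathbb E_{\xi\sim\mathcal N(0,\tau)}r(\xi)^2. \tag{11}
$$

Indeed, $(j+k)!\le2^{j+k}j!k!$ gives $\|r^2\|\le2^n\|r\|^2$. For the orthonormal polynomials $e_k(\xi)=\mathrm{He}_k(\xi/\sqrt\tau)/\sqrt{k!}$, the explicit Hermite coefficients give

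$$
\|e_k\|=\sum_{j\le k/2}\frac{\sqrt{(2j)!}}{2^jj!}\binom k{2j}^{1/2}\tau^{-(k-2j)/2}\le\sqrt{k+1}\,(1+1/\tau)^{k/2}.
$$

Here we used $\sqrt{(2j)!}\le2^jj!$ and Cauchy–Schwarz. Expanding $r$ in $e_0,\dots,e_n$ and applying Cauchy–Schwarz again proves (11).

**Step 2: A family of admissible losses.** Relabel the clients so that $v_1=v$, and put $s=vt/(t+1)$. Let $\psi_k(u)=\mathrm{He}_k(u)e^{-u^2/4}/\sqrt{k!}$. By (F2),

$$
|\psi_k|\le1,\qquad \psi_k'=\tfrac12\big(\sqrt k\,\psi_{k-1}-\sqrt{k+1}\,\psi_{k+1}\big).
$$

Hence $|\psi_k'|^2\le k+1$ and $|\psi_k''|\le k+1$.

For $Q$ of degree at most $2t+1$, put $g_Q(\theta)=\sqrt2\sum_kc_k\psi_k(\theta\sqrt{2/s})$. Call $Q$ *good* if $\|Q\|\le1/(24(t+1)^2)$. For good $Q$, define

$$
L_1(\theta)=\Big(\frac1s-1\Big)\frac{\theta^2}2-\log(1+g_Q(\theta)),\qquad L_m(\theta)=\frac{\theta^2}{2\sigma_m^2}\quad(m\ge2).
$$

With $A=\sqrt2\|Q\|\le1/(16(t+1)^2)$, we have $|g_Q|\le A\le1/2$ and

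$$
|(\log(1+g_Q))''|\le2|g_Q''|+4|g_Q'|^2\le\frac{4(t+1)}s(2A+4A^2)\le\frac1{s(t+1)}=\frac1s-\frac1v .
$$

Thus $L_1''\ge1/v-1=\sigma_1^{-2}$, and the losses are admissible.

Completing the square shows that $\mathbb E_{u\sim\mathcal N(2\xi,2)}\psi_k(u)=\xi^ke^{-\xi^2/2}/\sqrt{2\,k!}$. With $\xi=x\sqrt{s/2}$, it follows that

$$
Z_1(x)=\sqrt s\,e^{-(1-s)x^2/2}(1+\bar g_Q(x)),\qquad
\bar g_Q(x):=\mathbb E_{\theta\sim\mathcal N(sx,s)}g_Q(\theta)=Q(\xi)e^{-\xi^2/2}. \tag{12}
$$

Consequently, $\pi\propto(1+\bar g_Q)\,\mathcal N(0,1/W')$, where $W'=W+v-s\ge W$. Each of $\pi,\pi_1,\dots,\pi_M$ is proportional to a centered Gaussian of precision at least $W$ times a factor in $[1/2,3/2]$. Their means therefore lie in $[-W^{-1/2},W^{-1/2}]$. We may clip the server's output $\hat\theta$ to this interval without increasing its error.

**Step 3: A random instance.** Draw $c_0,\dots,c_{2t+1}$ independently from $\mathcal N(0,\kappa^2)$, with $\kappa=1/(192(t+1)^3)$. By Markov's inequality, $Q$ is good with probability at least $3/4$.

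By (12), client 1's report in round $j$ is determined by $(Q(\xi_j),Q'(\xi_j))$, where $\xi_j$ is the rescaled query point. The other reports do not depend on $Q$. We give these pairs to the protocol, and extend its behavior arbitrarily to pairs that do not correspond to valid reports.

Condition on the protocol's random seed and all the pairs. This fixes $\xi_1,\dots,\xi_t$ and $\hat\theta$. Each pair is a linear measurement of $c$ chosen from earlier measurements. By induction on the rounds, $c$ is conditionally a fixed vector plus an isotropic Gaussian of variance $\kappa^2$ on the common null space of the measurements.

Define

$$
\Lambda(Q)=\mathbb E_{x\sim\mathcal N(0,1/W')}[(x-\hat\theta)\bar g_Q(x)],\qquad T=\Lambda(Q)-\hat\theta .
$$

Then $T$ is conditionally Gaussian. For good $Q$, we have $\theta^G-\hat\theta=T/(1+\mathbb E\bar g_Q)$, so

$$
|\theta^G-\hat\theta|\ge\tfrac23|T|. \tag{13}
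$$

**Step 4: An unobserved direction.** Let

$$
\hat\xi=\hat\theta\sqrt{s/2},\qquad p(\xi)=\prod_{j=1}^t(\xi-\xi_j),\qquad Q^*=(\xi-\hat\xi)p^2,\qquad r=(\xi-\hat\xi)p .
$$

The polynomial $Q^*$ has degree $2t+1$ and lies in the null space. Since $|\hat\xi|\le\sqrt{\rho/2}\le1/2$ and $r^2=(\xi-\hat\xi)Q^*$, we have $\|Q^*\|\le2\|r^2\|$.

Put $\tau_0=s/(2W')\le1$ and $\tau=\tau_0/(1+\tau_0)$. Absorbing $e^{-\xi^2/2}$ into the Gaussian density gives

$$
\Lambda(Q^*)=\sqrt{\frac{2}{s(1+\tau_0)}}\ \mathbb E_{\mathcal N(0,\tau)}r^2\ge\mathbb E_{\mathcal N(0,\tau)}r^2 .
$$

Moreover, $2+2/\tau=4(W+v)/s=(1+1/t)/q_-$. Apply (11) with $n=t+1$, and use $(1+1/t)^{t+1}\le4$, to get

$$
\frac{\Lambda(Q^*)}{\|Q^*\|}\ge\frac{q_-^{t+1}}{8(t+2)^2}.
$$

The Euclidean norm of the coefficient vector of $Q^*$ is at most $\|Q^*\|$. Hence the conditional standard deviation of $T$ is at least

$$
S=\frac{q_-^{t+1}}{1536(t+2)^5}.
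$$

The Gaussian density bound gives $\mathbb P(|T|\le S/4)\le1/(2\sqrt{2\pi})<1/4$. By (13), with probability at least $1/2$, $Q$ is good and the error is at least $S/6$. By Fubini's theorem, some fixed good $Q$ has this error with probability at least $1/2$ over the seed. Since $6\cdot1536<10^4$, the theorem follows. ∎

## E Proofs of Propositions 3.5 and 3.6

**Proposition 3.5.** Set $R=1/(2\sqrt v)$. Since $M\ge16$ and $v\le1$, all nodes lie in $[-R/2,R/2]$. The inequality $|e^z-1-z|\le2(\cosh|z|-1)$ and (6) give

$$
|h_k(\zeta)-1|\le2(e^{1/8}-1)<1/2\qquad(|\zeta|\le R).
$$

Thus $\log h_k$ is analytic near this disc and bounded by one on it. By (4), $\Phi$ differs from $\sum_k\log h_k$ by a quadratic, which interpolation reproduces exactly. So (F3) gives $|\Phi-P|\le2M(16v)^t\omega^2$ on $[-R/2,R/2]$.

It follows that (5) equals $(1-\delta)e^\Phi$, with $0\le\delta\le1$ and

$$
\delta\le4M(16v)^t(|y|+M^{-1/2})^{2t}.
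$$

This also holds outside the interval, where the right side exceeds one. The same argument applies when client $m$ is omitted from the sums.

Since $\nu$ is log-concave, (F4) gives $(\mathbb E_\nu\delta^2)^{1/2}\le\varepsilon/2$ for a suitable $c_t$. Apply Cauchy–Schwarz in (7), using $\operatorname{Var}_\nu\varphi\le\operatorname{Var}_\nu x$ for 1-Lipschitz $\varphi$. ∎

**Proposition 3.6.** We first use a third-moment estimate of the kind familiar from stochastic localization (Eldan, 2013). Fix a unit vector $e$, and let $\varphi=\langle e,\mu_m\rangle$. With $Y=\theta-\mu_m(x)$ under $p_{m,x}$, differentiation gives $\nabla^2\varphi(x)=\mathbb E[\langle e,Y\rangle YY^\top]$. For symmetric $A$, (F1) implies

$$
|\operatorname{tr}(A\nabla^2\varphi)|=|\operatorname{Cov}(\langle e,Y\rangle,Y^\top AY)|\le\sqrt{v_m}\sqrt{4v_m\mathbb E\|AY\|^2}\le2v_m^{3/2}\|A\|_F. \tag{14}
$$

As in Section A, $0\preceq\nabla\mu_m\preceq v_mI$, and $\pi$ is $W$-strongly log-concave. By (F1), we can write $X=T(B_1)\sim\pi$, where $B$ is a Brownian motion and $T$ is $W^{-1/2}$-Lipschitz.

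The martingale $X_s=\mathbb E[X\mid B_s]$ starts at $\theta^G$. It satisfies $dX_s=\Gamma_s\,dB_s$ with $\Gamma_s=\mathbb E[\nabla T(B_1)\mid B_s]$, so $\|\Gamma_s\Gamma_s^\top\|_F\le\sqrt d/W$. Apply Itô's formula to $\varphi(X_s)$, use (14), and take the supremum over $e$. This gives

$$
\|\theta_m^B-\mu_m(\theta^G)\|\le\sqrt d\,v_m^{3/2}/W. \tag{15}
$$

Integration by parts gives $\mathbb E_\pi\nabla\log\pi=0$, that is, $\sum_m\theta_m^B=M\theta^G$. The map $M^{-1}\sum_m\mu_m$ is $(1-W/M)$-Lipschitz. Hence

$$
\|x^t-\theta^G\|\le\Big(1-\frac WM\Big)\|x^{t-1}-\theta^G\|+\frac{\sqrt d\sum_mv_m^{3/2}}{MW}.
$$

Iterating proves the first bound. The second follows from (15) and the Lipschitz bound on $\mu_m$. ∎

## F Proof of Corollary 3.3

**Part 1.** Translate so that $\theta^0=0$. Theorem 3.2 gives the lower bound. For the upper bound, apply Theorem 3.1 with $a=0$ and $b=C$, and note that $\varepsilon_t(C)^{1/t}\to q_+<1$.

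**Part 2.** Here $M/W=O(1)$ and $\log(1/\rho)\ge\log M-O(1)$. We first find an anchor within $W^{-1/2}$ of $\theta^G$.

One round evaluates $F(x)=\sum_m(x-\mu_m(x))$. We have $F'\ge W$, and $|F''|\le2M$ by (14). The zero $x^*$ of $F$ is the limit of the averaging iteration. Proposition 3.6 therefore gives $|x^*-\theta^G|\le M/W^2=O(1/M)$.

Averaging contracts toward $x^*$ by the factor $1-W/M$. After $O(1)$ rounds, two consecutive iterates lie within $W/(2M)$ of $x^*$. Start the secant method from them, stopping if it reaches $x^*$. With brackets denoting divided differences, its errors $e_j=x_j-x^*$ satisfy

$$
|e_{j+1}|=\left|\frac{F[x_{j-1},x_j,x^*]}{F[x_{j-1},x_j]}\right||e_je_{j-1}|\le\frac MW|e_je_{j-1}| .
$$

Thus $-\log_2(M|e_j|/W)$ grows at least as fast as the Fibonacci sequence. For large $M$, we obtain the required anchor in $O(\log\log M)$ rounds.

With $b=W^{-1/2}$, we have $\log\varepsilon_t(b)\le\log M-t(\log(1/\rho)-O(1))$. Solving $\varepsilon_t(b)\le\epsilon$ gives the sufficient number of rounds. Conversely, the bound in Theorem 3.2 is at least $(c\rho)^{t+1}$ for an absolute constant $c>0$. This gives the necessary number. ∎
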